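\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\varphi_{\mathrm f}}
\newcommand{\pp}{\varphi_{\mathrm p}}
\def\tto{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\Crefname{fact}{Fact}{Facts}

\title{A converse to the convergence theorem for the\\ averaged alternating modified reflections algorithm}
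\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged alternating modified reflections algorithm finds the resolvent of a sum of maximally monotone operators, rather than a zero of the sum. Its shadow sequences converge strongly and its governing sequence converges weakly. We show that this is the best possible behavior among methods that evaluate each resolvent once per iteration and combine finitely many vectors with constant scalar coefficients. Assume only that such a method converges, from every starting point, for intersecting intervals of the real line. Then one of two things happens. Either its shadows converge strongly to the resolvent of a weighted sum whenever the governing sequence is bounded and asymptotically regular, or they converge only weakly for some starting point, hyperplane and closed convex set in $\ell^2$. In both cases the governing sequence can fail to converge in norm. The sets in these counterexamples satisfy the normal cone sum rule at every point.
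\end{abstract}

\section{Introduction}

The \emph{averaged alternating modified reflections (AAMR) algorithm} was proposed by Arag\'on Artacho and Campoy for convex sets in~\cite{AAMR}, and they extended it to monotone operators in~\cite{AC}. Let $A_1,A_2$ be maximally monotone operators on a Hilbert space $\Hi$, let $q,x_0\in\Hi$, and fix $\gamma>0$ and $\lambda,\beta\in{]0,1[}$. With constant relaxation parameter $\lambda$, the iteration reads
\begin{equation}\label{eq:aamr}
\begin{aligned}
y_{1,n}&=J_{\gamma A_1}(q+x_n),\qquad y_{2,n}=J_{\gamma A_2}\big(q+2\beta(y_{1,n}-q)-x_n\big),\\
x_{n+1}&=x_n+2\lambda\beta(y_{2,n}-y_{1,n}),\qquad n=0,1,2,\ldots.
\end{aligned}
\end{equation}
Put $\omega:=\frac{\gamma}{2(1-\beta)}$. If $q\in\ran(\Id+\omega(A_1+A_2))$, then by~\cite[Theorem~3.1]{AC}:
\begin{enumerate}[label=(P\arabic*)]
\item the differences $x_{n+1}-x_n$ converge strongly to $0$;\label{P1}
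\item the \emph{governing sequence} $(x_n)_{n=0}^\infty$ converges weakly;\label{P2}
\item the \emph{shadow sequences} $(y_{i,n})_{n=0}^\infty$ converge strongly to a common point.\label{P3}
\end{enumerate}
That point is $J_{\omega(A_1+A_2)}(q)$. For normal cones to two convex sets with the strong CHIP (see \Cref{def:chip}), the range condition holds for every $q$, and the limit is the projection of $q$ onto the intersection. Two parallel variants with the same properties are given in~\cite[Theorems~4.1 and~4.2]{AC}. Related schemes appear in~\cite{C09,DP,ACT}.

For $\beta=1$, iteration~\eqref{eq:aamr} becomes the Douglas--Rachford algorithm, which finds a zero of $A_1+A_2$ but loses property~\ref{P3}. This was shown by B\`ui and Combettes~\cite{BuiC} for monotone operators, and only recently for two convex sets, by Quan and Patrinos~\cite{QP} and by B\`ui, Luo and Wang~\cite{BLW}. These works follow the counterexamples of Baillon~\cite{Baillon} for gradient flows, G\"uler~\cite{Guler} for the proximal point algorithm and Hundal~\cite{Hundal} for alternating projections. Bauschke and Tung have simplified Hundal's construction and treated Ces\`aro means~\cite{BT1,BT2} and FISTA~\cite{BT3}. Each of these results concerns a particular algorithm. In the positive direction, several multi-operator splittings converge strongly for linear subspaces~\cite{BSW,ABCL}.

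The theorem in~\cite{AC} thus raises two questions. Changing one constant produced strong convergence, but it also changed the problem being solved. Could some other choice of constants, perhaps with inertia or more memory, give strong convergence to a zero, or to a feasible point that is not a nearest point? And could the convergence in~\ref{P2} be strong, for AAMR or for another method of its kind?

The purpose of this work is to answer both questions in the negative for all \emph{stationary methods}. These store finitely many vectors, evaluate each of $r\geq2$ resolvents once per iteration, and otherwise only form linear combinations with constant real coefficients. We call such a method \emph{admissible} if, for intersecting intervals of the real line and every starting point, the governing sequence converges and the shadows have a common limit. No nonexpansiveness or Fej\'er monotonicity is assumed. A linear condition on the coefficients divides admissible methods into two classes.
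\begin{itemize}
\item If the method is \emph{anchored}, its shadows converge strongly to $J_{\sum_i\omega_iA_i}(q)$ whenever~\ref{P1} holds and the governing sequence is bounded. The weights $\omega_i>0$ depend only on the method, and $q$ is a fixed linear combination of the initial vectors (\Cref{th:anchored}). However, for a suitable line, convex set and starting point, the governing sequence converges only weakly (\Cref{th:governing}). This applies to AAMR and to its parallel variants.
\item If the method is not anchored, then for a suitable hyperplane, convex set and starting point, all the shadows and their Ces\`aro means converge only weakly (\Cref{th:weak}).
\end{itemize}
Both counterexamples have the strong CHIP, unlike the cones in~\cite{Hundal,BLW,BT2}. We therefore obtain a converse to the AAMR theorem under its own constraint qualification: \emph{a stationary method that satisfies \ref{P1}--\ref{P3}, from every starting point, for all convex sets in $\ell^2$ with the strong CHIP must solve the best approximation problem} (\Cref{cor:converse}). We also show that no stationary method, admissible or not, converges strongly to a zero for all solvable inclusions and all starting points (\Cref{th:zeros}).

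The sets and the starting points in our examples depend on the method. Constancy of the coefficients is essential, since the schemes of Halpern and Haugazeau converge strongly to zeros~\cite[Chapter~30]{BC}. Methods that call the same resolvent several times per iteration are not covered.

Our model is that of the frugal splittings of Ryu~\cite{Ryu} (see also~\cite{MT,MBG}), except that we do not prescribe which problem the fixed points solve. We view a method as a linear system with nonlinear feedback, as in~\cite{LRP}; the role of a pole at $1$ is familiar in that literature~\cite{SE}. We first write down a trajectory of the linear system and then fit a convex set to it, in the spirit of convex interpolation~\cite{THG}. The trajectory follows a rescaling of the Gaussian curve used in~\cite{BT1,BT2}, at a speed that corresponds to the cubic exponent in Hundal's example. What makes the construction work for every method is that the errors caused by the unknown coefficients can be cancelled by a single shift of time.

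The paper is organized as follows. \Cref{sec:prelim} introduces stationary methods and two elementary tools. In \Cref{sec:anchored} we derive the structure of admissible methods and prove the positive result. The counterexamples and the converse theorem are given in \Cref{sec:failure}.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The resolvent of $A:\Hi\tto\Hi$ is $J_A:=(\Id+A)^{-1}$. For a nonempty closed convex set $C$, the normal cone operator $N_C$ is maximally monotone and its resolvent is the projector $P_C$. Real matrices act on tuples of vectors of $\Hi$ by forming linear combinations.

\begin{fact}\label{fact:mm}
Let $A:\Hi\tto\Hi$ be maximally monotone and let $\gamma>0$. Then $J_{\gamma A}$ is a nonexpansive mapping defined on all of $\Hi$. Moreover, if $u_n\in A(y_n)$, $y_n\to y$ and $u_n\rightharpoonup u$, then $u\in A(y)$.
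\end{fact}
\begin{proof}
See~\cite[Corollary~23.11 and Proposition~20.38]{BC}.
\end{proof}

\begin{definition}\label{def:chip}
Closed convex sets $C_1,\ldots,C_r$ have the \emph{strong conical hull intersection property (strong CHIP)} if they have a common point and $\sum_{i=1}^rN_{C_i}=N_{\bigcap_{i=1}^rC_i}$.
\end{definition}

In that case $J_{\sum_i\omega_iN_{C_i}}=P_{\bigcap_iC_i}$ for all positive weights $\omega_i$. Closed intervals of $\R$ with a common point always have the strong CHIP.

\begin{definition}\label{def:method}
Let $r\geq2$ and $m\geq1$. A \emph{stationary method} is given by real matrices $M\in\R^{m\times m}$, $B\in\R^{m\times r}$, $W\in\R^{r\times m}$ and $L\in\R^{r\times r}$, where $L$ is lower triangular with positive diagonal entries $\gamma_1,\ldots,\gamma_r$. A \emph{trajectory} in $\Hi$ is a sequence $(\bs x_n,\bs u_n,\bs y_n)\in\Hi^m\times\Hi^r\times\Hi^r$ such that
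\begin{equation}\label{eq:method}
\bs x_{n+1}=M\bs x_n-B\bs u_n,\qquad \bs y_n=W\bs x_n-L\bs u_n.
\end{equation}
It is an \emph{orbit} for the maximally monotone operators $A_1,\ldots,A_r$ if $u_{i,n}\in A_i(y_{i,n})$ for all $i$ and~$n$. We call $(\bs x_n)$ the \emph{governing sequence} and $(y_{i,n})_n$ the \emph{shadows}. An orbit for convex sets is an orbit for their normal cones.
\end{definition}

Denote by $b_i$ the columns of $B$ and by $w_i$ the rows of $W$. Along an orbit,
\[
y_{i,n}=J_{\gamma_iA_i}\Big(w_i\bs x_n-\sum_{j<i}L_{ij}u_{j,n}\Big),
\]
and $\gamma_iu_{i,n}$ is the argument of this resolvent minus its value. Hence every $\bs x_0$ generates exactly one orbit, and $(\bs u_n,\bs y_n)$ is a Lipschitz function of $\bs x_n$. Conversely, suppose that an algorithm evaluates each resolvent at a fixed linear combination of the stored vectors and of the previous resolvent values, and then updates the stored vectors linearly. Replacing each resolvent value by its argument minus $\gamma_iu_{i,n}$ puts it in the form~\eqref{eq:method}.

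\begin{definition}\label{def:admissible}
A stationary method is \emph{admissible} if, along every orbit for closed intervals $C_1,\ldots,C_r\subseteq\R$ with a common point, the governing sequence converges and the $r$ shadows have the same limit.
\end{definition}

\begin{example}[Some admissible methods]\label{ex:methods}\hfill
\begin{enumerate}[label=(\roman*)]
\item The AAMR iteration~\eqref{eq:aamr} is a stationary method with $\bs x_n=(x_n,q)$. It is admissible by \ref{P2} and~\ref{P3}.
\item With constant relaxation, the two parallel algorithms in~\cite{AC} are
\[
y_{i,n}=J_{\gamma A_i}(q+2\vartheta\bar x_n-x_{i,n}),\qquad x_{i,n+1}=x_{i,n}+2\lambda\big(\beta(y_{i,n}-q)-\vartheta\bar x_n\big),
\]
where $\bar x_n:=\frac1r\sum_ix_{i,n}$ and $\vartheta\in\{\beta,1\}$. They are stationary, with $q$ among the stored vectors, and admissible by~\cite[Theorems~4.1 and~4.2]{AC}.
\item Alternating projections, the Douglas--Rachford algorithm and the splittings in~\cite{Ryu,MT,BCN} are admissible for constant parameters in the ranges covered by their convergence theorems.
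\end{enumerate}
\end{example}

The first of our two tools is a standard piece of linear algebra.

\begin{lemma}\label{lem:powers}
Let $M$ be a square matrix with $M^n\to\Pi$. Then $\Pi^2=M\Pi=\Pi M=\Pi$, the convergence is geometric, and $R:=(I-M+\Pi)^{-1}$ exists. Moreover, $R(I-M)=(I-M)R=I-\Pi$ and
\[
(\zeta I-M)^{-1}=\frac{\Pi}{\zeta-1}+R(I-\Pi)+O(|\zeta-1|)\quad\text{as }\zeta\to1.
\]
\end{lemma}
\begin{proof}
The first identities follow by taking limits. They give $(M-\Pi)^n=M^n-\Pi\to0$, so $M-\Pi$ has spectral radius less than one. The remaining formulas are checked separately on $\ran\Pi$ and on $\ker\Pi$.
\end{proof}

The second tool uses a first-order version of smooth variation~\cite[Section~1.8]{BGT}.

\begin{definition}
Let $f$ be a $C^1$ function with values in a Hilbert space, defined and nonzero for large $t\in\R$. We say that $f$ has \emph{index} $\sigma$ if $tf'(t)=\sigma f(t)+o(\|f(t)\|)$ as $t\to\infty$. For sequences $(a_n)$ and $(f_n)$ and a real number $c$, we write
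\[
a_n=[c]\,f_n\quad\text{if}\quad a_n=\Big(1+\frac cn\Big)f_n+o\Big(\frac{\|f_n\|}{n}\Big).
\]
\end{definition}

Indices add under multiplication by a scalar function, and so do the numbers in brackets. If $f>0$ has index $\sigma$, then $f^\theta$ has index $\theta\sigma$. If $f>0$ has index $-2$, then $\int_t^\infty f=(1+o(1))tf(t)$ by l'H\^opital's rule, so this integral has index $-1$. For a polynomial $Q(\zeta)=\sum_jq_j\zeta^j$ we write $Q(S)f(t):=\sum_jq_jf(t+j)$, and likewise for sequences.

\begin{lemma}\label{lem:shift}
Let $k\geq0$, suppose that $f^{(k)}$ has index $\sigma$, and let $Q$ be a polynomial with $Q(1)=1$. Then, for every $T\in\R$,
\[
(S-1)^kQ(S)f(n+T)=\big[\sigma\big(T+Q'(1)+\tfrac k2\big)\big]\,f^{(k)}(n).
\]
\end{lemma}
\begin{proof}
Put $g:=f^{(k)}$. Uniformly for $\theta$ in a bounded interval, Gr\"onwall's inequality gives $g(n+\theta)=g(n)+O(\|g(n)\|/n)$. Hence $g'(n+\theta)=\sigma g(n)/n+o(\|g(n)\|/n)$, and integration yields $g(n+\theta)=[\sigma\theta]\,g(n)$, again uniformly. It remains to note that the left-hand side equals
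\[
\sum_jq_j\int_{[0,1]^k}g(n+T+j+\theta_1+\cdots+\theta_k)\,d\theta_1\cdots d\theta_k.\qedhere
\]
\end{proof}

\section{Anchored methods and the resolvent of the sum}\label{sec:anchored}

Consider an admissible method. If all the intervals are $\R$, then $\bs u_n=0$ and $\bs x_n=M^n\bs x_0$. Hence $M^n$ converges to a matrix $\Pi$, and there is a row vector $\pi$ such that
\[
w_i\Pi=\pi\quad\text{for all }i=1,\ldots,r.
\]
Thus $\pi\bs x_0$ is the point that the method returns when all the operators vanish. Put $\kappa_i:=\pi b_i$. Since $\pi M=\pi$, every trajectory satisfies
\begin{equation}\label{eq:drift}
\pi\bs x_{n+1}=\pi\bs x_n-\sum_{i=1}^r\kappa_iu_{i,n}.
\end{equation}

\begin{definition}
An admissible method is \emph{anchored} if $\kappa_1=\cdots=\kappa_r=0$. The vector $q:=\pi\bs x_0$, which then equals $\pi\bs x_n$ for all $n$, is the \emph{anchor} of the trajectory.
\end{definition}

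For the three algorithms in \Cref{ex:methods}(i)--(ii), $\pi\bs x_n$ is the stored vector $q$, so they are anchored. For $\beta=1$ in~\eqref{eq:aamr} one has $\pi\bs x_n=q+x_n$, and the method is not anchored.

\begin{proposition}\label{prop:structure}
For an admissible method, let $R:=(I-M+\Pi)^{-1}$ and $\Omega:=L+WRB$. Then the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\kappa_i\geq0$ for all $i$;
\item if the method is anchored, then $\Pi B=0$ and there are $\omega_1,\ldots,\omega_r>0$ with $\Omega_{ij}=\omega_j$ for all $i,j$. Moreover, every trajectory satisfies
\begin{equation}\label{eq:identity}
y_{i,n}=q-\sum_{j=1}^r\omega_ju_{j,n}+w_iR(\bs x_n-\bs x_{n+1}),\quad i=1,\ldots,r.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Suppose that $\kappa_i\neq0$, so that $\pi\neq0$. Take $C_i={]-\infty,0]}$, all other intervals equal to $\R$, and $\bs x_0$ with $\pi\bs x_0=1$. Then $u_{i,n}\geq0$ and $u_{j,n}=0$ for $j\ne i$. As $\bs x_n$ converges to some $\bs x$, we get $u_{i,n}\to0$ from~\eqref{eq:drift}. Hence $\bs x=M\bs x=\Pi\bs x$ and $\pi\bs x=w_i\bs x=\lim_ny_{i,n}\leq0$. Summing~\eqref{eq:drift} gives $\kappa_i\sum_nu_{i,n}\geq1$, so $\kappa_i>0$.

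(ii): Applying $R$ to $(I-M)\bs x_n=\bs x_n-\bs x_{n+1}-B\bs u_n$ gives $\bs x_n=\Pi\bs x_n+R(\bs x_n-\bs x_{n+1})-RB\bs u_n$. Substitution in~\eqref{eq:method} yields~\eqref{eq:identity} with $\Omega_{ij}$ in place of $\omega_j$. Now fix $j$, and take $C_j={]-\infty,-1]}$, all other intervals equal to $\R$, and $\bs x_0=0$. The orbit converges. In the limit, $u_j\geq0$, the other $u_i$ vanish, and the shadows have a common value $p\leq-1$. Thus $p=-\Omega_{ij}u_j$ for every $i$. It follows that $u_j>0$ and that $\Omega_{ij}=-p/u_j$ is positive and independent of $i$. The limit $\bs x$ also satisfies $(M-I)\bs x=b_ju_j$, so $\Pi b_j=0$.
\end{proof}

For anchored methods, strong convergence of the shadows is now a consequence of \ref{P1} and~\ref{P2}.

\begin{theorem}[Anchored methods compute a resolvent]\label{th:anchored}
Consider an anchored admissible method and an orbit for maximally monotone operators $A_1,\ldots,A_r:\Hi\tto\Hi$, with anchor $q$. Suppose that $(\bs x_n)$ is bounded and that $\bs x_{n+1}-\bs x_n\to0$. Then $q\in\ran\big(\Id+\sum_i\omega_iA_i\big)$, and every shadow converges strongly to $J_{\sum_i\omega_iA_i}(q)$.
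\end{theorem}
\begin{proof}
The sequence $(\bs u_n)$ is bounded. Set $p_n:=q-\sum_j\omega_ju_{j,n}$ and $e_{i,n}:=y_{i,n}-p_n$, so that $e_{i,n}\to0$ by~\eqref{eq:identity}. By monotonicity,
\begin{align*}
0&\leq\sum_i\omega_i\langle y_{i,n}-y_{i,k},u_{i,n}-u_{i,k}\rangle\\
&=-\|p_n-p_k\|^2+\sum_i\omega_i\langle e_{i,n}-e_{i,k},u_{i,n}-u_{i,k}\rangle.
\end{align*}
Hence $(p_n)$ is a Cauchy sequence, and all the shadows converge strongly to its limit $p$. If $\bs u$ is a weak cluster point of $(\bs u_n)$, then $q=p+\sum_i\omega_iu_i$, and $u_i\in A_i(p)$ by \Cref{fact:mm}.
\end{proof}

\subsection{Free and pinned trajectories}

In our counterexamples all the sets but one are equal to the same subspace. Fix the index $i$ of the exceptional set.

\begin{definition}
A trajectory is \emph{free} if $u_{j,n}=0$ for all $j\neq i$ and all $n$. It is \emph{pinned} if $y_{j,n}=0$ for all $j\neq i$ and all $n$.
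\end{definition}

\begin{remark}\label{rem:glue}
Let $U\subseteq\Hi$ be a closed subspace. The sum of a free trajectory in $U$ and a pinned trajectory in $U^\perp$ satisfies $y_{j,n}\in U$ and $u_{j,n}\in U^\perp$ for $j\neq i$. It is therefore an orbit for the sets $C_i=C$ and $C_j=U$ ($j\ne i$), provided that $u_{i,n}\in N_C(y_{i,n})$ for all $n$.
\end{remark}

Since $L$ is triangular with nonzero diagonal, the equations $y_{j,n}=0$ ($j\neq i$) determine the $u_{j,n}$ ($j\neq i$) as linear functions of $\bs x_n$ and $u_{i,n}$. So the trajectories of either type correspond exactly to the solutions of a system
\begin{equation}\label{eq:scalar}
\bs x_{n+1}=\tilde M\bs x_n-\tilde b\,u_{i,n},\qquad y_{i,n}=\tilde w\bs x_n-\gamma_iu_{i,n},
\end{equation}
where $(\tilde M,\tilde b,\tilde w)=(M,b_i,w_i)$ in the free case. The \emph{transfer function} of~\eqref{eq:scalar} is the rational function $\varphi(\zeta):=\gamma_i+\tilde w(\zeta I-\tilde M)^{-1}\tilde b$. We denote it by $\pf$ in the free case and by $\pp$ in the pinned case. The next lemma is a standard parametrization from systems theory~\cite{PW}, and it does not require admissibility.

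\begin{lemma}\label{lem:realize}
Write $\varphi=F/G$ with coprime real polynomials. For every sequence $(\xi_n)$ in $\Hi$ there is a solution of~\eqref{eq:scalar} with
\[
u_{i,n}=G(S)\xi_n\quad\text{and}\quad y_{i,n}=-F(S)\xi_n.
\]
We say that this trajectory is \emph{driven} by $(\xi_n)$.
\end{lemma}
\begin{proof}
Let $\chi(\zeta):=\det(\zeta I-\tilde M)$ and $V(\zeta):=\operatorname{adj}(\zeta I-\tilde M)\tilde b$. Then $(\zeta I-\tilde M)V=\chi\tilde b$ and $\chi\varphi=\gamma_i\chi+\tilde wV$. By coprimality, $\chi=GE$ and $\gamma_i\chi+\tilde wV=FE$ for a nonzero polynomial~$E$. Solve the recurrence $E(S)\eta_n=\xi_n$ and set $\bs x_n:=-V(S)\eta_n$. These polynomial identities then give the two equations in~\eqref{eq:scalar}.
\end{proof}

Admissibility leaves few possibilities for the behavior of $\pf$ and $\pp$ at $\zeta=1$.

\begin{proposition}\label{prop:local}
For an admissible method, the powers of $\tilde M$ converge to a matrix $\tilde\Pi$ in both cases, and the following hold:
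\begin{enumerate}[label=(\roman*)]
\item $\pf(\zeta)=\kappa_i/(\zeta-1)+O(1)$ as $\zeta\to1$;
\item $\pp$ has no pole at $1$, and either $\pp(1)>0$, or $\pp(1)=0$ and $\pp'(1)>0$;
\item if the method is anchored, then $\pf(1)=\omega_i$, $\pp(1)=0$, and $\tilde\Pi\tilde b=0$ in both cases.
\end{enumerate}
\end{proposition}
\begin{proof}
In the free case $\tilde\Pi=\Pi$, and (i) follows from \Cref{lem:powers}.

(ii): The pinned trajectories in $\R$ with $u_{i,n}\equiv0$ are the orbits for $C_i=\R$ and $C_j=\{0\}$ ($j\neq i$). Hence $\tilde M^n$ converges to some $\tilde\Pi$. The common limit of the shadows is $0$, so $\tilde w\tilde\Pi=0$. By \Cref{lem:powers}, $\pp$ has no pole at~$1$. Write $\pp=F/G$ in lowest terms with $G(1)=1$.

If $F(1)<0$, the trajectory driven by $\xi_n\equiv1$ has $u_{i,n}=1$ and $y_{i,n}=-F(1)>0$. It is an orbit for $C_i={]-\infty,-F(1)]}$ and $C_j=\{0\}$ whose shadows have different limits, which is impossible. If $F(1)=0$ and $F'(1)\leq0$, the trajectory driven by $\xi_n=n-G'(1)$ has $u_{i,n}=n$ and $y_{i,n}=-F'(1)\geq0$. It is an orbit for $C_i={]-\infty,-F'(1)]}$ and $C_j=\{0\}$ whose governing sequence is unbounded, which is also impossible.

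(iii): In the free case, $\Pi b_i=0$ and $\pf(1)=\gamma_i+w_iRb_i=\Omega_{ii}=\omega_i$. For the pinned case, choose $\bs u\in\R^r$ with $u_i=1$ and $\sum_j\omega_ju_j=0$, and put $\bs x:=-RB\bs u$. Since $\Pi B=0$, we have $\bs x=M\bs x-B\bs u$, and also $W\bs x-L\bs u=-\Omega\bs u=0$. This is a constant pinned trajectory, so~\eqref{eq:scalar} gives $\tilde b=(\tilde M-I)\bs x$ and $\tilde w\bs x=\gamma_i$. Therefore $\tilde\Pi\tilde b=0$, and
\[
\pp(\zeta)=(\zeta-1)\,\tilde w(\zeta I-\tilde M)^{-1}\bs x\to\tilde w\tilde\Pi\bs x=0\quad\text{as }\zeta\to1.\qedhere
\]
\end{proof}

\section{Failure of strong convergence}\label{sec:failure}

Let $X:=L^2(\R)$. Both $X$ and $X\times\R$ are isometrically isomorphic to $\ell^2$. For $s\in\R$, let $\psi(s)\in X$ be the function $\theta\mapsto(2/\pi)^{1/4}e^{-(\theta-s)^2}$ (here $\pi$ is the usual constant). The curve $\psi$ is smooth, each of its derivatives has constant norm, and
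\[
\langle\psi(s),\psi(s+\Delta)\rangle=e^{-\Delta^2/2},\qquad\|\psi'(s)\|=1,\qquad\psi(s)\rightharpoonup0\ \text{ as }s\to\infty.
\]
For $s\geq1$ define
\[
\rho(s):=1+\frac1s,\qquad\Gamma(s):=\rho(s)\psi(s).
\]
All derivatives of $\Gamma$ are bounded, and $\|\Gamma'(s)\|^2=\rho(s)^2+s^{-4}\to1$. For $\Delta\geq0$,
\begin{equation}\label{eq:ahead}
\begin{aligned}
\langle\Gamma'(s),\Gamma(s+\Delta)-\Gamma(s)\rangle
&=s^{-2}\big(\rho(s)-\rho(s+\Delta)e^{-\Delta^2/2}\big)+\rho(s)\rho(s+\Delta)\Delta e^{-\Delta^2/2}\\
&\geq s^{-2}\big(1-e^{-\Delta^2/2}\big)+\Delta e^{-\Delta^2/2}\geq\min\{s^{-2},\Delta\}.
\end{aligned}
\end{equation}
We travel along $\Gamma$ very slowly. For $t\geq3$, set
\[
s(t):=(\log t)^{1/3},\qquad v(t):=s'(t)=\frac1{3t\,s(t)^2},\qquad\xi(t):=\Gamma(s(t)).
\]
Then $\xi(t)\rightharpoonup0$ and $\|\xi(t)\|\to1$. The product of $t^\sigma$ and a nonzero rational function of $s(t)$ has index~$\sigma$. In particular, $v$ has index $-1$ and $\|\xi'\|^2$ has index $-2$. Since $\xi''=v'\Gamma'(s)+v^2\Gamma''(s)$ and $tv\to0$, the chain rule gives
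\begin{equation}\label{eq:xi}
\xi'\text{ has index }-1,\qquad\|\xi'\|=(1+o(1))v,\qquad\xi^{(k)}(t)=O(t^{-k})\quad(k\geq1).
\end{equation}

To obtain the strong CHIP we will also use the set
\[
Z:=\Big\{z\in X:\int_\R e^{2|\theta|}z(\theta)^2\,d\theta\leq1\Big\}.
\]
It is bounded, closed, convex and symmetric, and its span is dense in $X$. The Cauchy--Schwarz inequality and $e^{-|\theta|}\leq e^{-s}e^{|\theta-s|}$ show that
\begin{equation}\label{eq:Z}
\sup_{z\in Z}|\langle\Gamma'(s),z\rangle|=O(e^{-s}).
\end{equation}

The next lemma gives conditions under which points $p_n$ near the curve, slopes $g_n$ and values $h_n$ come from a convex function. Condition~(c) says that consecutive values obey the trapezoidal rule up to a relative error $o(1/n)$.

\begin{lemma}[Interpolation along the curve]\label{lem:interp}
Let $\alpha\in\{\frac12,1\}$, and let $p_n,g_n\in X$ and $h_n\in\R$ be defined for large $n$. Put $d_n:=p_{n+1}-p_n$, and suppose that:
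\begin{enumerate}[label=(\alph*)]
\item $p_n=\xi(n)+O(1/n)$ and $d_n=\xi'(n)+o(v(n))$;
\item $g_n=-[c]\,\xi'(n)/\nu(n)$ for some $c\in\R$ and some positive function $\nu$ of index $\alpha-1$;
\item $h_n\to0$ and $h_{n+1}-h_n=[-\alpha/2]\,\langle g_n,d_n\rangle$.
\end{enumerate}
Then there is $n_0$ such that, for all $n,k\geq n_0$ and $z\in Z$, we have $h_n>0$ and
\begin{align}
h_n+\langle g_n,p_k-p_n\rangle&\leq h_k,\label{eq:interp}\\
h_n+\langle g_n,z-p_n\rangle&\leq0.\label{eq:interpZ}
\end{align}
\end{lemma}
\begin{proof}
All indices below are taken large enough. Write $s_n:=s(n)$, $\tau_n:=\Gamma'(s_n)/\|\Gamma'(s_n)\|$, $\delta_j:=h_j-h_{j+1}$ and $D_{n,j}:=-\langle g_n,d_j\rangle$. The function $\xi'/\nu$ has index $-\alpha$, so (b) implies
\begin{equation}\label{eq:g}
g_{n+1}=[-\alpha]\,g_n\qquad\text{and}\qquad-g_n/\|g_n\|=\tau_n+o(1/n).
\end{equation}
As $\alpha>2/5$, the sequence $n^{2/5}\|g_n\|$ is eventually decreasing.

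\emph{Step 1: the case $k\leq30n$.} Uniformly in the range $j/30\leq n\leq2j$, we have $s_n-s_j\to0$, and hence $\tau_n-\tau_j\to0$. By (a) and~\eqref{eq:g}, uniformly in that range,
\[
D_{n,j}=(1+o(1))\|g_n\|v(j)>0\qquad\text{and}\qquad D_{n+1,j}=\Big(1-\frac{\alpha+o(1)}n\Big)D_{n,j}.
\]
So $D_{n,j}$ decreases with $n$ in this range. By (c), $\delta_j=[-\alpha/2]\,D_{j,j}$, and therefore
\[
D_{j+1,j}<\delta_j<D_{j,j}\qquad\text{and}\qquad\delta_j=(1+o(1))\|g_j\|v(j).
\]
It follows that $\delta_j\leq D_{n,j}$ if $n\leq j\leq30n$, and that $\delta_j\geq D_{n,j}$ if $j<n\leq2j$. The latter inequality also holds for $n>2j$, because then
\[
D_{n,j}\leq\|g_n\|\|d_j\|\leq\big(2^{-2/5}+o(1)\big)\|g_j\|v(j).
\]
Summing over $n\leq j<k$ or over $k\leq j<n$ proves~\eqref{eq:interp} for $k\leq30n$.

\emph{Step 2: the size of $h_n$.} We have $h_n=\sum_{j\geq n}\delta_j>0$. Since $j^{2/5}\|g_j\|$ and $jv(j)$ decrease,
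\begin{equation}\label{eq:hsize}
h_n\leq(1+o(1))\|g_n\|v(n)\sum_{j\geq n}\Big(\frac nj\Big)^{7/5}=\Big(\frac56+o(1)\Big)\frac{\|g_n\|}{s_n^2}.
\end{equation}

\emph{Step 3: the case $k>30n$, and the set $Z$.} For $k>30n$ we have
\[
s_k-s_n\geq\frac{\log30+o(1)}{3s_n^2}\geq s_n^{-2},
\]
because $\log30>3$. By (a), \eqref{eq:g} and~\eqref{eq:ahead}, uniformly in such $k$,
\[
-\frac{\langle g_n,p_k-p_n\rangle}{\|g_n\|}=\langle\tau_n,\Gamma(s_k)-\Gamma(s_n)\rangle+O(1/n)\geq\frac{1+o(1)}{s_n^2}.
\]
The same lower bound holds, uniformly, with $z\in Z$ in place of $p_k$, by~\eqref{eq:Z} and the identity $-\langle\Gamma'(s),\Gamma(s)\rangle=\rho(s)s^{-2}$. In view of~\eqref{eq:hsize}, the left-hand sides of~\eqref{eq:interp} and~\eqref{eq:interpZ} are negative. Since $h_k>0$, the proof is complete.
\end{proof}

In the constructions below, trajectories are defined for large $n$ only. This is harmless, since a tail of an orbit is an orbit after renumbering. The letter $T$ denotes a shift of time that we will choose, and $c_1,c_2,\ldots$ are real constants that do not depend on $T$.

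\subsection{The shadow sequences}

We can now prove our main result: without an anchor, strong convergence fails.

\begin{theorem}[Methods without an anchor converge only weakly]\label{th:weak}
Consider an admissible method that is not anchored, and let $i$ be such that $\kappa_i\neq0$. Then there are a closed hyperplane $U$ and a bounded closed convex set $C$ in $\ell^2$, both containing $0$, such that the following hold for $C_i:=C$ and $C_j:=U$ ($j\neq i$):
\begin{enumerate}[label=(\roman*)]
\item the sets $C_1,\ldots,C_r$ have the strong CHIP;
\item along some orbit, every shadow converges weakly to $0$ while its norm tends to $1$, and the same is true of the Ces\`aro means of every shadow.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in $X\times\R$, with $U:=X\times\{0\}$. By \Cref{prop:structure}(i), $\kappa:=\kappa_i>0$.

\emph{Step 1: a free trajectory in $X$.} By \Cref{prop:local}(i), in lowest terms,
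\[
\pf(\zeta)=\frac{F_0(\zeta)}{\kappa^{-1}(\zeta-1)G_0(\zeta)},\qquad F_0(1)=G_0(1)=1.
\]
Take the free trajectory driven by $-\xi(n)$, and denote its components $y_{i,n}$ and $u_{i,n}$ by $p_n$ and $\tilde g_n$. Thus $p_n=F_0(S)\xi(n)$ and $\tilde g_n=-\kappa^{-1}(S-1)G_0(S)\xi(n)$. By~\eqref{eq:xi} and \Cref{lem:shift},
\begin{equation}\label{eq:free}
p_n=\xi(n)+O(1/n),\qquad d_n:=p_{n+1}-p_n=[c_1]\,\xi'(n),\qquad\tilde g_n=-[c_2]\,\xi'(n)/\kappa.
\end{equation}

\emph{Step 2: a pinned trajectory in $\R$.} By \Cref{prop:local}(ii), there are $k\in\{1,2\}$ and $a>0$ such that, in lowest terms,
\[
\pp(\zeta)=\frac{a(\zeta-1)^{k-1}F_1(\zeta)}{G_1(\zeta)},\qquad F_1(1)=G_1(1)=1.
\]
Put $\alpha:=k/2$ and $f:=\|\xi'\|^2/(\kappa a)$. The function $f$ has index $-2$, and $tf(t)=O\big(t^{-1}(\log t)^{-4/3}\big)$ is integrable at infinity. We claim that there is a positive function $\eta$ of index $\alpha-1$ such that
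\begin{equation}\label{eq:ode}
\eta\,\eta^{(k)}=-f\qquad\text{and}\qquad\eta^{(k-1)}(t)\to0.
\end{equation}
For $k=1$, take $\eta(t):=\big(2\int_t^\infty f\big)^{1/2}$. For $k=2$, choose $t_0$ with $\int_{t_0}^\infty tf(t)\,dt\leq1/8$ and solve
\[
\eta(t)=1-\int_t^\infty(\theta-t)\frac{f(\theta)}{\eta(\theta)}\,d\theta.
\]
The right-hand side maps the continuous functions ${[t_0,\infty[}\to[\frac12,1]$ to themselves, and it is a $\frac12$-contraction in the uniform norm. Its fixed point satisfies $\eta'(t)=\int_t^\infty f/\eta=o(1/t)$ and $\eta''=-f/\eta$, which proves the claim. In both cases $\eta^{(k)}=-f/\eta$ has index $-1-\alpha$.

Take the pinned trajectory driven by $-\eta(n+T)$. Its components are $u_{i,n}=-\mu_n$ and $y_{i,n}=h_n$, where
\[
\mu_n:=G_1(S)\eta(n+T),\qquad h_n:=a(S-1)^{k-1}F_1(S)\eta(n+T).
\]
Then $h_n\to0$ by~\eqref{eq:ode}, and \Cref{lem:shift} gives
\[
\mu_n=[c_3+(\alpha-1)T]\,\eta(n),\qquad h_{n+1}-h_n=[c_4-(\alpha+1)T]\,a\eta^{(k)}(n).
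\]
In particular, $\mu_n>0$ for large $n$.

\emph{Step 3: the choice of $T$.} Set $g_n:=\tilde g_n/\mu_n$. Conditions (a) and (b) of \Cref{lem:interp} hold, with $\nu=\kappa\eta$. By~\eqref{eq:free} and~\eqref{eq:ode},
\[
\langle g_n,d_n\rangle=-[c_5-(\alpha-1)T]\,\frac{\|\xi'(n)\|^2}{\kappa\eta(n)}=[c_5-(\alpha-1)T]\,a\eta^{(k)}(n).
\]
Hence $h_{n+1}-h_n=[c_4-c_5-2T]\,\langle g_n,d_n\rangle$. We fix $T$ so that $c_4-c_5-2T=-\alpha/2$. Then (c) holds as well. Let $n_0$ be given by \Cref{lem:interp}, and enlarge it so that $\mu_n>0$ for $n\geq n_0$.

\emph{Step 4: the orbit.} Let $C$ be the closed convex hull of
\[
(Z\times\{0\})\cup\{(p_n,h_n):n\geq n_0\}.
\]
The sum of the two trajectories has $y_{i,n}=(p_n,h_n)$ and $u_{i,n}=\mu_n(g_n,-1)$. Inequalities \eqref{eq:interp} and~\eqref{eq:interpZ} say that $u_{i,n}\in N_C(y_{i,n})$ for $n\geq n_0$. By \Cref{rem:glue}, we have an orbit.

Clearly $y_{i,n}-(\xi(n),0)\to0$. For $j\neq i$, the real component of $y_{j,n}$ is zero. Along the free trajectory in $X$,
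\[
y_{j,n}-p_n=(w_j-w_i)\Big(M^{n-n_0}\bs x_{n_0}-\sum_{l=n_0}^{n-1}M^{n-1-l}b_i\,\tilde g_l\Big)-(L_{ji}-\gamma_i)\tilde g_n.
\]
This tends to $0$, because $\tilde g_n\to0$ and $(w_j-w_i)M^n=(w_j-w_i)(M^n-\Pi)\to0$ geometrically. Thus every shadow differs from $(\xi(n),0)$ by a null sequence. So do its Ces\`aro means, since $\xi$ is bounded and $\sup_{\varepsilon n\leq t\leq n}\|\xi(t)-\xi(n)\|\to0$ for each $\varepsilon\in{]0,1[}$. This proves (ii).

\emph{Step 5: the strong CHIP.} For $u\in X$ put $\sigma_Z(u):=\sup_{z\in Z}\langle u,z\rangle$. If $u\neq0$, then $\sigma_Z(u)>0$, as $Z$ is symmetric with dense span. Since $p_n\rightharpoonup0$, the inequality $\langle u,p_n\rangle\leq\sigma_Z(u)$ fails for only finitely many $n$. As all $h_n$ are positive, for every $u\in X$ there is $K_u\geq0$ such that
\begin{equation}\label{eq:multiplier}
\langle u,p\rangle-K_uh\leq\sigma_Z(u)\quad\text{for all }(p,h)\in C.
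\end{equation}
Taking $h=0$ shows that $U\cap C=Z\times\{0\}$. Let $(u,\theta)\in N_{U\cap C}(z,0)$. Then $\langle u,z\rangle=\sigma_Z(u)$, so $(u,-K_u)\in N_C(z,0)$ by~\eqref{eq:multiplier}, while $(0,\theta+K_u)\in N_U(z,0)$. Hence $N_{U\cap C}\subseteq N_U+N_C$. The reverse inclusion always holds, and $N_U+N_U=N_U$. This proves (i).
\end{proof}

\begin{remark}
The cones in~\cite{Hundal,BLW,BT2} are generated by vectors $(e(t),h(t))$ with $\|e(t)\|=1$ and $0<h(t)\to0$, and they meet the hyperplane only at the origin. Such pairs do not have the strong CHIP. Otherwise $\sup_t\langle u,e(t)\rangle/h(t)$ would be finite for every $u$, contrary to the uniform boundedness principle. For the sets in \Cref{th:weak}, on the other hand, the shadows of the AAMR algorithms converge strongly for every $q$ and every starting point.
\end{remark}

If the method is required to find zeros, no assumption on the governing sequence is needed.

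\begin{theorem}[No stationary method always finds a zero in norm]\label{th:zeros}
For every stationary method there is a continuous convex function $f:\ell^2\to\R$ having a minimizer, and an orbit for $A_1=\partial f$ and $A_2=\cdots=A_r=0$, such that $(y_{1,n})$ does not converge strongly to a minimizer of~$f$.
\end{theorem}
\begin{proof}
Suppose the contrary. The orbits in question are free trajectories for $i=1$. By using functions of one coordinate, we may also test the method in $\R$. The choice $f=0$ shows that $w_1M^nb_1$ converges to a number $\kappa$. The convergence is geometric, since this sequence satisfies a linear recurrence with constant coefficients. As $\pf(\zeta)=\gamma_1+\sum_{n\geq0}w_1M^nb_1\zeta^{-n-1}$ for large $|\zeta|$, the function $\pf(\zeta)-\kappa/(\zeta-1)$ has no pole in $|\zeta|\geq1$.

If $\kappa=0$, take $f(y)=\frac12(y-1)^2$ and $\bs x_0=0$. Then $y_{1,n}\to1$ and $u_{1,n}=y_{1,n}-1\to0$. But this forces $y_{1,n}=-\gamma_1u_{1,n}-\sum_{l<n}w_1M^{n-1-l}b_1u_{1,l}\to0$, a contradiction. If $\kappa<0$, then $\pf(\zeta)=-1$ for some $\zeta>1$, by the intermediate value theorem. The trajectory driven by $\zeta^n$ then has $u_{1,n}=y_{1,n}$ unbounded. It is an orbit for $f(y)=\frac12y^2$, which is again a contradiction.

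Hence $\kappa>0$, and there is a free trajectory satisfying~\eqref{eq:free}. Put $g_n:=\tilde g_n$ and
\[
h_n:=-\sum_{j\geq n}\Big(1-\frac1{2j}\Big)\langle g_j,d_j\rangle,
\]
where the series converges because its terms are $O(j^{-2})$. \Cref{lem:interp} applies with $\alpha=1$ and $\nu\equiv\kappa$. The function
\[
f(p):=\max\Big\{0,\ \sup_{n\geq n_0}\big(h_n+\langle g_n,p-p_n\rangle\big)\Big\}
\]
is convex and Lipschitz on $X$. It is minimized at $0$ by~\eqref{eq:interpZ}, and $g_n\in\partial f(p_n)$ by~\eqref{eq:interp}. So the trajectory is an orbit whose shadow $(p_n)$ does not converge in norm, a contradiction.
\end{proof}

\subsection{The governing sequence}

We turn to property~\ref{P2}. The construction is dual to the previous one: the normal vectors, rather than the shadows, now follow the curve.

\begin{theorem}[Anchored governing sequences converge only weakly]\label{th:governing}
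Consider an anchored admissible method and any index $i$. Then there are a line $U$ and a closed convex set $C$ in $\ell^2$ such that the following hold for $C_i:=C$ and $C_j:=U$ ($j\neq i$):
\begin{enumerate}[label=(\roman*)]
\item the sets $C_1,\ldots,C_r$ have the strong CHIP;
\item some orbit satisfies \ref{P1}--\ref{P3}, but no subsequence of its governing sequence converges strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in $X\times\R$, with $U:=\{0\}\times\R$. By \Cref{prop:local}, in lowest terms,
\[
\pf(\zeta)=\frac{\omega F_0(\zeta)}{G_0(\zeta)},\qquad\pp(\zeta)=\frac{a(\zeta-1)F_1(\zeta)}{G_1(\zeta)},
\]
where $\omega:=\omega_i>0$, $a>0$, and the four polynomials $F_0,G_0,F_1,G_1$ take the value $1$ at $1$.

\emph{Step 1: a pinned trajectory in $X$.} The pinned trajectory driven by $\xi(n)$ has components $u_{i,n}=\tilde p_n$ and $y_{i,n}=g_n$, where
\[
\tilde p_n:=G_1(S)\xi(n),\qquad g_n:=-a(S-1)F_1(S)\xi(n)=-[c_1]\,a\xi'(n).
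\]
Let $\Lambda:=\langle\xi'',\xi\rangle=\langle\xi',\xi\rangle'-\|\xi'\|^2$. Since $\langle\xi',\xi\rangle=-\rho(s)/(3ts^4)$, the function $\Lambda$ is $t^{-2}$ times a rational function of $s(t)$, and
\[
\Lambda=(3+o(1))v^2-(1+o(1))v^2=(2+o(1))v^2.
\]
So $\Lambda$ is eventually positive and has index $-2$. Together with~\eqref{eq:xi}, this gives
\[
\langle\xi'',\xi'\rangle=-\Big(\frac12+o(1)\Big)\frac\Lambda t,\qquad\langle\xi''',\xi\rangle=\Lambda'-\langle\xi'',\xi'\rangle=-\Big(\frac32+o(1)\Big)\frac\Lambda t.
\]
By Taylor's formula and~\eqref{eq:xi},
\[
g_{n+1}-g_n=-a\big(\xi''(n)+c_2\xi'''(n)\big)+O(n^{-4}),\qquad\tilde p_{n+1}=\xi(n)+c_3\xi'(n)+O(n^{-2}).
\]
As $n^{-4}=o(\Lambda(n)/n)$, we conclude that
\begin{equation}\label{eq:cross}
\langle g_{n+1}-g_n,\tilde p_{n+1}\rangle=-[c_4]\,a\Lambda(n).
\end{equation}

\emph{Step 2: a free trajectory in $\R$.} The function $\eta(t):=\frac a\omega\int_t^\infty\Lambda$ is eventually positive, has index $-1$, and satisfies $\eta=O(tv^2)=o(1/t)$. The free trajectory driven by $-1-\eta(n+T)$ has components $u_{i,n}=-\mu_n$ and $y_{i,n}=\omega+\varepsilon_n$, where
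\[
\mu_n:=1+G_0(S)\eta(n+T),\qquad\varepsilon_n:=\omega F_0(S)\eta(n+T).
\]
By \Cref{lem:shift}, $\varepsilon_n$ is eventually positive and tends to $0$, and
\begin{equation}\label{eq:eps}
\mu_n=1+o(1/n),\qquad\mu_{n+1}-\mu_n=O(v(n)^2),\qquad\varepsilon_{n+1}-\varepsilon_n=-[c_5-2T]\,a\Lambda(n).
\end{equation}

\emph{Step 3: the choice of $T$.} Set $p_n:=\tilde p_n/\mu_n$, $d_n:=p_{n+1}-p_n$ and $h_n:=\langle g_n,p_n\rangle-\varepsilon_n$. Then $h_n\to0$. Condition (a) of \Cref{lem:interp} follows from~\eqref{eq:eps} and \Cref{lem:shift}, and condition (b) holds with $\alpha=1$ and $\nu\equiv1/a$. By~\eqref{eq:cross} and~\eqref{eq:eps},
\begin{align*}
h_{n+1}-h_n&=\langle g_n,d_n\rangle+\langle g_{n+1}-g_n,p_{n+1}\rangle-(\varepsilon_{n+1}-\varepsilon_n)\\
&=\langle g_n,d_n\rangle+\big(c_5-c_4-2T+o(1)\big)\frac{a\Lambda(n)}n.
\end{align*}
Since $\langle g_n,d_n\rangle=-(1+o(1))av(n)^2=-(\frac12+o(1))a\Lambda(n)$, this means that
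\[
h_{n+1}-h_n=[4T+2c_4-2c_5]\,\langle g_n,d_n\rangle.
\]
We fix $T$ so that the number in brackets is $-\frac12$. Then (c) holds. Inequality~\eqref{eq:interp}, with $n$ and $k$ interchanged, becomes
\begin{equation}\label{eq:dual}
\langle p_n,g_k-g_n\rangle\leq\varepsilon_k-\varepsilon_n\quad\text{for all }n,k\geq n_0.
\end{equation}
We enlarge $n_0$ so that $\mu_n>0$ and $\varepsilon_n>0$ for $n\geq n_0$.

\emph{Step 4: the set.} Define
\[
C:=\big\{(g,\omega+\varepsilon):\ \varepsilon\geq0\ \text{ and }\ \langle p_n,g-g_n\rangle\leq\varepsilon-\varepsilon_n\text{ for all }n\geq n_0\big\}.
\]
The sum of the two trajectories has $y_{i,n}=(g_n,\omega+\varepsilon_n)$ and $u_{i,n}=\mu_n(p_n,-1)$. By~\eqref{eq:dual}, $y_{i,n}\in C$, and $u_{i,n}\in N_C(y_{i,n})$ by the definition of $C$. So we have an orbit, by \Cref{rem:glue}. As $y_{i,n}\to(0,\omega)$, this point lies in $C$, and hence $U\cap C=\{0\}\times{[\omega,\infty[}$. The normal cone to this ray is $U^\perp+\R_+(0,-1)$ at its endpoint and $U^\perp$ at its other points. Since $(0,-1)\in N_C(0,\omega)$, assertion (i) follows.

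\emph{Step 5: convergence.} By \Cref{prop:local}(iii) and \Cref{lem:powers}, $\sum_l\|\tilde M^l\tilde b\|<\infty$ for both systems~\eqref{eq:scalar}. The $X$-component of the governing sequence is
\[
\tilde M^{n-n_0}\bs x_{n_0}-\sum_{l=0}^{n-n_0-1}\tilde M^l\tilde b\,\tilde p_{n-1-l},
\]
where $\tilde M$, $\tilde b$ and $\bs x_{n_0}$ refer to the pinned trajectory. The sequence $(\tilde p_n)$ is bounded, and $\tilde p_{n-1-l}-\xi(n)\to0$ for each $l$. So this component differs from $-\big(\sum_l\tilde M^l\tilde b\big)\xi(n)$ by a strongly convergent sequence. The real component converges by the same formula for the free system, since $\mu_n\to1$. This proves \ref{P1} and~\ref{P2}, and \ref{P3} follows from \Cref{th:anchored}. Finally, $u_{i,n}=(\tilde p_n,-\mu_n)$ is a continuous function of $\bs x_n$, while $\tilde p_n\rightharpoonup0$ and $\|\tilde p_n\|\to1$. Hence no subsequence of $(\bs x_n)$ converges strongly.
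\end{proof}

In particular, for all $\lambda,\beta\in{]0,1[}$ and constant relaxation $\lambda_n\equiv\lambda$, the weak convergence asserted in Theorems~3.1, 4.1 and~4.2 of~\cite{AC} cannot be replaced by strong convergence, even for normal cones. We finish with the converse announced in the introduction.

\begin{corollary}[Strong convergence forces best approximation]\label{cor:converse}
Suppose that a stationary method satisfies \ref{P1}--\ref{P3} along every orbit, for all closed convex sets $C_1,\ldots,C_r\subseteq\ell^2$ with the strong CHIP. Then the following hold:
\begin{enumerate}[label=(\roman*)]
\item there is a row vector $\pi$, depending only on the method, such that the shadows of each of these orbits converge to $P_{\bigcap_iC_i}(\pi\bs x_0)$;
\item along one of these orbits, the governing sequence does not converge strongly.
\end{enumerate}
\end{corollary}
\begin{proof}
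Fix a unit vector $e\in\ell^2$. If $I_1,\ldots,I_r$ are closed intervals with a common point, the sets $\{x:\langle x,e\rangle\in I_j\}$ have the strong CHIP. Their orbits starting in $(\R e)^m$ are copies of the orbits for the intervals. So the method is admissible, and it is anchored by \Cref{th:weak}. Assertion (i) now follows from \Cref{th:anchored}, since $J_{\sum_i\omega_iN_{C_i}}=P_{\bigcap_iC_i}$. Assertion (ii) follows from \Cref{th:governing}.
\end{proof}

\end{document}
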